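\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jc}{J_{\mathrm{cap}}}
\newcommand{\Jh}{J_{\mathrm{HF}}}

\begin{document}

\title{Hash-and-Forward Attains the Critical Downlink Capacity for an Open Class of Restricted Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes with no direct link exchange messages through a relay over finite-alphabet memoryless channels. Y\i{}lmaz and Knopp showed that hash-and-forward (HF) relaying reaches Shannon's inner bound when the downlink can deliver the entire relay observation, noise included, to both nodes. The cut-set bound asks for a weaker downlink, and on the binary adder channel the weaker downlink suffices.

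We prove that the HF condition is necessary for reaching Shannon's weighted sum rate on an open class of noisy uplinks, for non-adaptive encoders and a symmetric downlink. The codebooks and the relay are arbitrary. Under further nondegeneracy conditions, if the downlink capacity falls a small amount $\delta$ short of the HF threshold, the gap between HF and the weighted sum capacity is $e^{-\Theta(1/\delta)}$. In the same setting, let the crossover probability of the binary adder be $\epsilon_0$ or $\epsilon_1$, both in $(0,1/2)$, according to one of the inputs. Shannon's sum rate then requires a downlink of $1-h(\epsilon_0)$ bits if $\epsilon_0=\epsilon_1$, and of exactly one bit otherwise. For permutation uplinks, such as the noiseless finite-field adder with fading, the converse extends to adaptive encoders when the nodes share the downlink output.
\end{abstract}

\section{Introduction}

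\subsection{Related Work on Two-Way Relaying}

In the separated two-way relay (TWR) channel, two nodes send $X_1$ and $X_2$, a relay node (RN) observes $Y$, and the nodes hear only the RN. Decode-and-forward and compress-and-forward (CF) schemes are studied in \cite{rankov,schnurr,gunduz}. The cut-set bound is tight for binary and finite-field adder channels \cite{nam,yk,ojk}, where the RN decodes the sum of two linear codewords. It is also tight for deterministic uplinks with \emph{restricted} encoders, which ignore the downlink \cite{oj}. Adaptive encoders can enlarge the capacity region \cite{fong}.

Y\i{}lmaz and Knopp \cite{yk} applied the hash-and-forward (HF) scheme of \cite{coverkim} to this network. They observed that a symmetric downlink of capacity $C$ supports the point $(I(X_1;Y|X_2),I(X_2;Y|X_1))$ of Shannon's inner bound \cite{shannon} as soon as
\begin{equation}\label{eq:hfcond}
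C\ge\max\{H(Y|X_1),H(Y|X_2)\}.
\end{equation}
The cut-set requirement is smaller by $H(Y|X_1,X_2)$, the entropy of the uplink noise. Their linear scheme for the binary adder saves all of this amount. It is therefore natural to ask how much of it can be saved on other uplinks.

This is a two-way version of Cover's problem \cite{cover}, which asks for the least relay rate that is as good as an infinite one. The one-way problem was solved for Gaussian channels in \cite{wbo}, and for broad classes of discrete channels by Liu \cite{liu} and by El Gamal, Gohari and Nair \cite{egn}. An earlier one-way channel with capacity below the cut-set bound is given in \cite{ary}. The solutions of Cover's problem use the fact that the destination's side information is the output of a memoryless channel. In the TWR channel the side information is a codeword, and the two codebooks may be designed to fit together, as they do for the adder. Optimality of CF is also known for relays that are denied the codebooks \cite{sanderovich,tian}, but that assumption excludes such designs from the start.

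\subsection{Contributions}

We give a single-letter condition on the uplink, called rigidity, under which none of the noise entropy can be saved. The condition is stable under all small changes of the transition probabilities. Our results are the following; the first four concern restricted encoders.

\begin{itemize}
\item For rigid uplinks we prove an outer bound that has the form of the HF rate, up to an exponentially small term (Theorem~\ref{th:outer}).
\item If the optimal input is unique and the uplink is rigid for the node with the larger $H(Y|X_k)$, then \eqref{eq:hfcond} is necessary and sufficient. If it is rigid for both nodes, we characterize all broadcast downlinks that suffice (Theorem~\ref{th:critical}).
\item Just below the threshold, and under nondegeneracy conditions, HF gives the weighted sum capacity to every order in the downlink deficit, although it is not exactly optimal there (Theorem~\ref{th:below}).
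\item For the binary adder with noise depending on one input, we find the sum-rate threshold for all crossover probabilities in $(0,1/2)$ (Theorem~\ref{th:binary}). Rigid uplinks fill open cones with vertex at the noisy binary adder (Theorem~\ref{th:cone}) and neighborhoods of noisy finite-field fading channels (Theorem~\ref{th:fading}).
\item For permutation uplinks and a common downlink output, the outer bound and the threshold hold for adaptive encoders (Theorem~\ref{th:adaptive}). The role of such feedback was left open in \cite{yk}.
\end{itemize}

We know of no earlier TWR converse that matches \eqref{eq:hfcond} on an open set of noisy uplinks. The proofs use the less noisy and more capable orders \cite{km}, the telescoping argument of \cite{ck}, and auxiliary receivers in the spirit of \cite{gn,egn}. They also use the fact that good codes have nearly memoryless outputs \cite{hv,sv}. The new step is to place two nearly memoryless observations of the relay sequence between one codeword and the pair of codewords, and to compare these observations in place of the codewords.

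\section{Information-Theoretic System Model}

All alphabets are finite, $|\cY|\ge2$, and logarithms are natural unless bits are mentioned. Boldface denotes a block of length $n$, and $h$ is the binary entropy function. Node $k\in\{1,2\}$ has a uniform message $W_k$ of rate $R_k$, and the messages are independent. The uplink is a memoryless channel $Q(y|x_1,x_2)$, and we write $\bar X=(X_1,X_2)$. The RN sends $X_{R,i}$, a function of $Y^{i-1}$, over an independent memoryless downlink $p(o_1,o_2|x_R)$. Node $k$ decodes the other message from $(W_k,O_k^n)$.

The encoders are \emph{restricted} if $\bX_k$ is a function of $W_k$, and \emph{adaptive} if $X_{k,i}$ is a function of $(W_k,O_k^{i-1})$. They are restricted unless we say otherwise. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. The downlink is \emph{symmetric} if $O_1$ and $O_2$ have the same conditional law given $X_R$. Its capacity is then $C=\max I(X_R;O_k)$.

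Fix weights $\mu_1,\mu_2>0$, and let $\Jc$ be the maximum of $\mu_1R_1+\mu_2R_2$ over the capacity region. For a product input law $P=P_1\times P_2$ put
\begin{align*}
J(P)&=\mu_1I(X_1;Y|X_2)+\mu_2I(X_2;Y|X_1),\qquad J^*=\max_PJ(P),\\
\Phi(\lambda)&=\max_P\,\{J(P)-\lambda H_P(Y|X_2)\}.
\end{align*}
Thus $J^*$ is the weighted sum rate of Shannon's inner bound, and $\Jc\le J^*$ for restricted encoders. We call $C^*$ the \emph{critical downlink capacity} if a symmetric downlink gives $\Jc=J^*$ exactly when $C\ge C^*$.

\section{Outer Bound}

\subsection{Rigid Uplinks}

For a channel $A$ with input law $\pi$, let $\pi A$ be the output law and $I(\pi,A)$ the mutual information. Put $g(\pi)=\sum_y\pi(y)(1-\pi(y))$. A law or channel is \emph{positive} if all its entries are, and a channel is \emph{useless} if its rows are equal. We use strict forms of the less noisy and more capable orders. Write $A\succ_PB$ if, for some $\gamma>0$,
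\begin{equation}\label{eq:ln}
D(\pi A\|PA)-D(\pi B\|PB)\ge\gamma D(\pi\|P)\quad\text{for all }\pi.
\end{equation}
Write $A\gg B$ if, for some $\gamma>0$,
\begin{equation}\label{eq:mc}
I(\pi,A)-I(\pi,B)\ge\gamma g(\pi)\quad\text{for all }\pi.
\end{equation}

\begin{definition}\label{def:rigid}
Let $P$ and $p(x_1,y)$ be positive. The uplink is \emph{rigid for node 2 at $P$} if there are finite random variables $Z,T,V$ with Markov chains
\[
Z-X_1-(X_2,Y),\qquad T-\bar X-Y,\qquad X_2-V-Y,
\]
such that $p(z|x_1)$, $p(t|\bar x)$, $p(v|x_2)$ and $p(y|v)$ are positive, the matrix $p(v|x_2)$ is square and invertible, and:
\begin{itemize}
\item[(a)] $Q(\cdot|\cdot,x_2)\succ_{P_1}p(y,z|x_1)$ for every $x_2$;
\item[(b)] $Q(\cdot|x_1,\cdot)\succ_{P_2}p(v|x_2)$ for every $x_1$;
\item[(c)] either $T=Z$, or $p(y,z|\bar x)\succ_Pp(y,t|\bar x)$;
\item[(d)] $p(t|y)\gg p(v|y)$.
\end{itemize}
Rigidity for node 1 is defined by exchanging the nodes.
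\end{definition}

As observations of $Y$, the variable $T$ is weaker than $\bar X$, and $V$ is stronger than $X_2$. Condition (d) says that $T$ is nevertheless stronger than $V$. Conditions (a)--(c) will force both to be nearly memoryless observations of $\bY$ for every good pair of codes.

\begin{lemma}\label{lem:open}
(i) The relation $A\succ_PB$ is open among triples with $P$, $PA$, $PB$ positive. The relation $A\gg B$ is open among positive channels. In both cases $\gamma$ can be taken locally constant.

(ii) Each condition of Definition~\ref{def:rigid} persists under small changes of $(Q,P)$, with $p(z|x_1)$, $p(t|\bar x)$ and $p(v|x_2)$ held fixed.

(iii) Let $B$ be useless and $P$ positive. If the rows of $A$ are linearly independent, then $A\succ_PB$. If they are distinct, then $A\gg B$.
\end{lemma}

\begin{proof}
(i) Write $\pi=P+su$ with $\|u\|_2=1$ and $s\ge0$, and put $w_y=(uA)(y)/(PA)(y)$. Then
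\[
D(\pi A\|PA)=s^2\sum_y(PA)(y)\,w_y^2\,\psi(sw_y),\qquad \psi(r)=\frac{(1+r)\log(1+r)-r}{r^2}.
\]
The function $\psi$ extends to a positive continuous function on $[-1,\infty)$. The same formula applies to $B$ and to the identity channel. Hence the left side of \eqref{eq:ln}, divided by $D(\pi\|P)$, extends continuously to $s=0$, jointly in all variables. Compactness gives the claim.

For \eqref{eq:mc}, $g$ vanishes only at point masses. Near the point mass at $y_0$ write $\pi=(1-s)\delta_{y_0}+s\nu$ with $\nu(y_0)=0$. For positive $A$, the function $I(\pi,A)$ is smooth, and $g(\pi)=2s+O(s^2)$. So $I(\pi,A)/g(\pi)$ extends continuously to $s=0$, with value
\begin{equation}\label{eq:vertex}
\tfrac12\sum_y\nu(y)D(A_y\|A_{y_0}),
\end{equation}
where $A_y$ is row $y$ of $A$. Compactness applies again.

(ii) Define $p(y|v)$ by multiplying the matrix $p(y|x_2)$ by the inverse of $p(v|x_2)$. Its rows sum to one, and it remains positive by continuity. Now apply (i).

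(iii) In the first case, Pinsker's inequality bounds $D(\pi A\|PA)$ below by a positive multiple of $\|\pi-P\|_2^2$, while $D(\pi\|P)\le\|\pi-P\|_2^2/\min P$. In the second case it gives $I(\pi,A)\ge\frac14\sum_{y,y'}\pi(y)\pi(y')\|A_y-A_{y'}\|_2^2$.
\end{proof}

\subsection{Comparison of Nearly Memoryless Observations}

Let $\TC(\bG)=\sum_iH(G_i)-H(\bG)$ be the total correlation of a block. We write $\TC(\bY,\bZ)$ for that of the block of pairs $(Y_i,Z_i)$. In the next two lemmas, $K$ depends only on $\gamma$ and on a bound for the alphabet sizes. It is essential that the error terms are linear.

\begin{lemma}\label{lem:transfer}
Let $\bS$ be any random block, with $S_i\sim P^{(i)}$. Let $\bF$ be its output through independent channels $A_1,\dots,A_n$. Let $\bG$ be jointly distributed with $\bS$, let $B_i$ be the conditional law of $G_i$ given $S_i$, and put $E=\sum_iH(G_i|S_i)-H(\bG|\bS)$. Suppose that, for all but $n_0$ indices, $A_i\succ_{P^{(i)}}B_i$ with constant $\gamma$ and all entries of $B_i$ are at least $\gamma$. Then
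\[
\TC(\bG)\le\TC(\bF)+K(E+n_0).
\]
If $E=0$, it suffices that \eqref{eq:ln} hold with $\gamma=0$ at those indices.
\end{lemma}

\begin{proof}
Take $\bF$ and $\bG$ conditionally independent given $\bS$, and put $U_i=(G^{i-1},F_{i+1}^n)$. Telescoping $H(G^i,F_{i+1}^n)$ gives
\begin{equation}\label{eq:tel1}
\TC(\bG)-\TC(\bF)=\sum_i\,[I(G_i;U_i)-I(F_i;U_i)].
\end{equation}
Each exceptional index contributes at most $K$. Fix another index and a value of $U_i$, and drop the index from the notation. Let $\pi$, $B'$ and $p$ be the resulting laws of $S_i$, of $G_i$ given $S_i$, and of $G_i$. The resulting law of $F_i$ is $\pi A$. Put $d=D(B'\|B|\pi)$, so that $D(p\|\pi B)\le d$. We have
\[
D(p\|PB)=D(p\|\pi B)+D(\pi B\|PB)+\sum(p-\pi B)\log\frac{\pi B}{PB}.
\]
The logarithm is at most $\|\pi-P\|_1/\gamma$ in absolute value. By Pinsker's inequality, the last sum is at most
\[
2\gamma^{-1}\sqrt{d\,D(\pi\|P)}\le\gamma D(\pi\|P)+\gamma^{-3}d.
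\]
So \eqref{eq:ln} yields $D(p\|PB)\le D(\pi A\|PA)+Kd$. After averaging, term $i$ of \eqref{eq:tel1} is at most $KI(G_i;U_i|S_i)$. Finally,
\[
\sum_iI(G_i;U_i|S_i)\le\sum_iI(G_i;\bS,G^{i-1}|S_i)=E.
\]
If $E=0$, then $p=\pi B$ and no margin is needed.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\bY,M,\bT,\bV$ be jointly distributed, and let $A_i,B_i$ be channels with input alphabet $\cY$. Put
\[
E_T=D\Big(p_{\bT|\bY M}\Big\|\prod_iA_i\,\Big|\,p_{\bY M}\Big),\qquad
E_V=D\Big(p_{\bV|\bY M}\Big\|\prod_iB_i\,\Big|\,p_{\bY M}\Big).
\]
Suppose that, for all but $n_0$ indices, $A_i\gg B_i$ with constant $\gamma$ and all entries of both channels are at least $\gamma$. Let $\Gamma\ge0$ satisfy $H(\bY|M,\bV)-H(\bY|M,\bT)\le\Gamma$. Then, for every $L\ge2$,
\[
H(\bY|M,\bT)\le KL(\Gamma+E_T+E_V+n_0)+n|\cY|e^{-L/2}.
\]
\end{lemma}

\begin{proof}
We first compare two channels on one letter. Let $A$ have entries at least $\gamma$, let $A'$ be arbitrary, and put $d=D(A'\|A|\pi)$. Then
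\[
I(\pi,A')-I(\pi,A)=d-D(\pi A'\|\pi A)+\sum_{y,t}\pi(y)(A'-A)(t|y)\log\frac{A(t|y)}{(\pi A)(t)}.
\]
The first two terms together lie in $[0,d]$. The logarithm is at most $(1-\pi(y))/\gamma$ in absolute value. The inequalities of Pinsker and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:perturb}
|I(\pi,A')-I(\pi,A)|\le d+\gamma^{-1}\sqrt{2d\,g(\pi)}\le\tfrac{\gamma}{4}g(\pi)+Kd.
\end{equation}

The lemma involves only the laws of $(\bY,M,\bT)$ and $(\bY,M,\bV)$. We may thus take $\bT$ and $\bV$ conditionally independent given $(\bY,M)$. With $U_i=(M,V^{i-1},T_{i+1}^n)$, telescoping gives
\begin{equation}\label{eq:tel2}
\Gamma\ge I(\bY;M,\bT)-I(\bY;M,\bV)=\sum_i\,[I(\bY;T_i|U_i)-I(\bY;V_i|U_i)].
\end{equation}
Put $a_i=\E D(p_{T_i|\bY U_i}\|A_i(\cdot|Y_i))$ and $b_i=\E D(p_{V_i|\bY U_i}\|B_i(\cdot|Y_i))$. The chain rule gives $\sum a_i=E_T$ and $\sum b_i=E_V$, and also
\[
\E D(p_{T_i|Y_iU_i}\|A_i(\cdot|Y_i))\le a_i,\qquad
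\E D(p_{V_i|Y_iU_i}\|B_i(\cdot|Y_i))+I(\bY;V_i|Y_i,U_i)=b_i.
\]
Hence term $i$ of \eqref{eq:tel2} is at least $I(Y_i;T_i|U_i)-I(Y_i;V_i|U_i)-b_i$. Let $\pi_i$ be the conditional law of $Y_i$ given $U_i$. For each value of $U_i$, apply \eqref{eq:perturb} to both channels and then use \eqref{eq:mc}. This bounds a non-exceptional term below by $\frac\gamma2\E g(\pi_i)-K(a_i+b_i)$. Exceptional terms are at least $-K$, and $g\le1$. Therefore
\begin{equation}\label{eq:gini}
\sum_i\E g(\pi_i)\le K(\Gamma+E_T+E_V+n_0).
\end{equation}

Next expand $H(\bY,\bV|M,\bT)$ in the order $Y_1,V_1,Y_2,V_2,\dots$ and drop conditioning:
\begin{align*}
H(\bY|M,\bT)&=H(\bY,\bV|M,\bT)-H(\bV|\bY,M)\\
&\le\sum_iH(Y_i|U_i)+\sum_iH(V_i|Y_i)-H(\bV|\bY,M)\le\sum_i\E H(\pi_i)+E_V.
\end{align*}
For $p\ge1/2$ we have $-p\log p\le2p(1-p)$. For $p\le1/2$ we have $-p\log p\le Lp/2+e^{-L/2}$. Thus $H(\pi)\le Lg(\pi)+|\cY|e^{-L/2}$, and \eqref{eq:gini} completes the proof.
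\end{proof}

\subsection{Restricted Encoders}

\begin{theorem}\label{th:outer}
Let the uplink be rigid for node 2 at every maximizer of $J$. There are $c,\lambda_0>0$, depending only on $Q$ and the weights, with the following property. For every downlink and every $(R_1,R_2)$ in the restricted capacity region, some $p(x_R)$ satisfies
\begin{equation}\label{eq:outer}
\mu_1R_1+\mu_2R_2\le\lambda I(X_R;O_2)+\Phi(\lambda)+e^{-c/\lambda}\qquad\text{for all }0<\lambda\le\lambda_0.
\end{equation}
If the uplink is also rigid for node 1 at every maximizer, the bound with the nodes exchanged holds for the same $p(x_R)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:open} and compactness, finitely many open sets of product laws cover the maximizers, and on each of them Definition~\ref{def:rigid} holds with fixed $p(z|x_1)$, $p(t|\bar x)$ and $p(v|x_2)$. One $\gamma>0$ serves as the constant in (a)--(d) and as a lower bound on the entries of $p(y,z|x_1)$, $p(y,v|x_2)$, $p(t|y)$ and $p(v|y)$. Outside these sets, $J\le J^*-\eta$ for some $\eta>0$. Below, $K$ denotes constants that depend only on $Q$ and the weights.

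\emph{Step 1: the rates.} Take a sequence of codes with vanishing error probability whose rates tend to $(R_1,R_2)$. Let $M=O_2^n$, so that $\bar\bX-\bY-M$ is a Markov chain. Let $P^{(i)}$ be the law of $\bar X_i$, which is a product law. Define the nonnegative quantities
\[
\Delta_1=\sum_iH(Y_i|X_{2,i})-H(\bY|\bX_2),\quad
\Delta_2=\sum_iH(Y_i|X_{1,i})-H(\bY|\bX_1),\quad
\Lambda=I(\bX_1;\bY|M,\bX_2).
\]
By Fano's inequality, $nR_1\le I(\bX_1;M|\bX_2)+o(n)=I(\bX_1;\bY|\bX_2)-\Lambda+o(n)$ and $nR_2\le I(\bX_2;\bY|\bX_1)+o(n)$. Hence
\begin{equation}\label{eq:rate}
n(\mu_1R_1+\mu_2R_2)\le\sum_iJ(P^{(i)})-\mu_1(\Delta_1+\Lambda)-\mu_2\Delta_2+o(n).
\end{equation}
If $X_R$ has the time-averaged law of the RN's input, then
\begin{equation}\label{eq:down}
nI(X_R;O_2)\ge I(\bY;M)\ge I(\bY;M|\bX_2)=\sum_iH(Y_i|X_{2,i})-\Delta_1-H(\bY|M,\bX_2).
\end{equation}

\emph{Step 2: the auxiliary blocks.} Call $i$ exceptional if $P^{(i)}$ lies outside the cover. Let $n_0$ count these indices, and put $\Xi=\Delta_1+\Delta_2+\Lambda+n_0$. At every other index, generate $Z_i$ from $X_{1,i}$, $T_i$ from $\bar X_i$, and $V_i$ from $(X_{2,i},Y_i)$. Use fresh randomness and the conditional laws of Definition~\ref{def:rigid} at $P^{(i)}$. At exceptional indices let $Z_i,T_i$ be constant and $V_i=X_{2,i}$. The chain $X_{2,i}-V_i-Y_i$ holds for all $i$.

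We apply Lemma~\ref{lem:transfer} three times. First take $\bS=\bX_1$ and $\bG=(\bY,\bZ)$, so that $E=\Delta_2$. Let $\bF$ be the uplink output when node 2 sends a fixed word. The average of $\TC(\bF)$ over the codewords of node 2 is $\Delta_1$, because $\bX_1$ and $\bX_2$ are independent. So (a) gives $\TC(\bY,\bZ)\le K\Xi$.

Second, take $\bS=\bar\bX$, $\bF=(\bY,\bZ)$ and $\bG=(\bY,\bT)$. Here $E=0$, and (c) gives $\TC(\bY,\bT)\le K\Xi$.

Third, take $\bS=\bX_2$ and $\bG=(\bY,\bV)$, so that $E=\Delta_1$. Let $\bF$ be the uplink output for a fixed word of node 1; the average of $\TC(\bF)$ is $\Delta_2$. The channels $p(y,v|x_2)=p(v|x_2)p(y|v)$ and $p(v|x_2)$ give the same divergences in \eqref{eq:ln}. So (b) gives $\TC(\bY,\bV)\le K\Xi$.

\emph{Step 3: node 2 nearly learns $\bY$.} We use Lemma~\ref{lem:compare} with $A_i=p_{T_i|Y_i}$ and $B_i=p_{V_i|Y_i}$, as (d) permits. Since $M$ is generated from $\bY$ alone,
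\[
E_T=\TC(\bY,\bT)-\TC(\bY)\le K\Xi,\qquad E_V=\TC(\bY,\bV)-\TC(\bY)\le K\Xi.
\]
To find $\Gamma$, note that
\[
H(\bY|\bV,\bX_2)=H(\bY,\bV|\bX_2)-H(\bV|\bX_2)\ge\sum_iH(Y_i|V_i,X_{2,i})-\Delta_1\ge H(\bY|\bV)-\Delta_1.
\]
The last step uses $X_{2,i}-V_i-Y_i$. Thus $I(\bX_2;\bY|M,\bV)\le I(\bX_2;\bY|\bV)\le\Delta_1$, and so $H(\bY|M,\bV)\le H(\bY|M,\bX_2)+\Delta_1$. Since $\bT$ is generated from $\bar\bX$ alone,
\[
H(\bY|M,\bX_2)=\Lambda+H(\bY|M,\bar\bX)\le\Lambda+H(\bY|M,\bT).
\]
We may therefore take $\Gamma=\Delta_1+\Lambda$. The last display and Lemma~\ref{lem:compare} give, for $L\ge2$,
\begin{equation}\label{eq:learn}
\Delta_1+H(\bY|M,\bX_2)\le KL\,\Xi+n|\cY|e^{-L/2}.
\end{equation}

\emph{Step 4: combining the bounds.} Let $\lambda\le\eta/(2\log|\cY|)$. Then $J(P^{(i)})-\lambda H(Y_i|X_{2,i})$ is at most $\Phi(\lambda)$ for all $i$, and at most $\Phi(\lambda)-\eta/2$ for exceptional $i$. Put $c_0=\min\{\mu_1,\mu_2,\eta/2\}$. From \eqref{eq:rate}, \eqref{eq:down} and \eqref{eq:learn},
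\[
n\big(\mu_1R_1+\mu_2R_2-\lambda I(X_R;O_2)\big)\le n\Phi(\lambda)-(c_0-\lambda KL)\,\Xi+n\lambda|\cY|e^{-L/2}+o(n).
\]
Choose $L=c_0/(K\lambda)$, which is at least 2 for small $\lambda$. Divide by $n$ and pass to a subsequence along which the law of $X_R$ converges. This proves \eqref{eq:outer}. The limiting law depends neither on $\lambda$ nor on the node considered.
\end{proof}

\subsection{Adaptive Encoders}

Call $Q$ a \emph{permutation uplink} if both inputs have $q$ letters, each set $\{\bar x:Q(y|\bar x)>0\}$ is the graph of a bijection between the input alphabets, and different outputs have different bijections. An example over $\mathbb F_q$ is $Y=(\Theta,X_1+\Theta X_2)$, where $\Theta\ne0$ is a random fading coefficient.

\begin{theorem}\label{th:adaptive}
For a permutation uplink and a downlink with $O_1=O_2$, the bound \eqref{eq:outer} holds for adaptive encoders, with $C$ in place of $I(X_R;O_2)$.
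\end{theorem}

\begin{proof}
Here $J(P)-\lambda H_P(Y|X_2)=(\mu_1-\lambda)H(P_1)+\mu_2H(P_2)-\lambda H_P(Y|\bar X)$. A maximizer $P_\lambda$ tends to the uniform law as $\lambda\to0$. Expand about this stationary point. The entropy terms leave the remainders $-(\mu_1-\lambda)D(P_1\|P_{\lambda,1})$ and $-\mu_2D(P_2\|P_{\lambda,2})$. The last term is bilinear, so by Pinsker's inequality its remainder is at most $\lambda\log|\cY|\,D(P\|P_\lambda)$. Hence, with $c_0=\frac12\min\{\mu_1,\mu_2\}$ and $\lambda$ small,
\begin{equation}\label{eq:growth}
J(P)-\lambda H_P(Y|X_2)\le\Phi(\lambda)-c_0D(P\|P_\lambda).
\end{equation}

Let $V=X_2$. Let $T$ equal $\bar X$ with probability $1-\tau$, and be uniform otherwise. Under uniform inputs, $A=p(t|y)$ and $B=p(v|y)$ are positive. We claim that $A\gg B$ for small $\tau>0$. As $\tau\to0$, $D(A_y\|A_{y'})\to\infty$ for $y\ne y'$. By \eqref{eq:vertex}, \eqref{eq:mc} holds near the point masses for some $\tau_0$, and by data processing it holds there for all $\tau\le\tau_0$. Elsewhere $I(\pi,A)-I(\pi,B)$ converges uniformly to $H(X_1|X_2)$ evaluated under $\pi(y)p(\bar x|y)$. This limit is positive because the bijections differ. The claim follows. Fix such a $\tau$; by Lemma~\ref{lem:open}, the claim also holds under $P_\lambda$, uniformly for small $\lambda$.

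Now take a sequence of adaptive codes. Write $M=(M_1,\dots,M_n)$ for the common downlink output, and put $\Omega_i=(\bar X^{i-1},Y^{i-1},M^{i-1})$ for $i\le n+1$. The joint law of $(W_1,W_2,\Omega_i)$ factors as
\[
f_1(w_1,x_1^{i-1},m^{i-1})\,f_2(w_2,x_2^{i-1},m^{i-1})\,f_3(\omega_i).
\]
So the messages are independent given $\Omega_i$, and the conditional law $P^{(i)}$ of $\bar X_i$ given $\Omega_i$ is a product law. Moreover, given $(M,\bX_k)$, the message $W_k$ is independent of the other message, the other input block and $\bY$. Put $\Lambda=H(\bX_1|M,\bX_2)=I(\bX_1;\bY|M,\bX_2)$. Expanding $I(W_1;\Omega_{n+1}|W_2)$ in two ways gives
\[
I(W_1;M|W_2)=\sum_iH(X_{1,i}|\Omega_i)-\Lambda.
\]
Likewise $I(W_2;M|W_1)\le\sum_iH(X_{2,i}|\Omega_i)$. By Fano's inequality,
\begin{equation}\label{eq:arate}
n(\mu_1R_1+\mu_2R_2)\le\sum_i\E J(P^{(i)})-\mu_1\Lambda+o(n).
\end{equation}
Since $H(\bY,M|W_1,W_2)=\sum_iH(Y_i|\bar X_i)+\sum_iH(M_i|X_{R,i})$, we also have
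\begin{align}
nC&\ge H(M|W_2)-\sum_iH(M_i|X_{R,i})\notag\\
&=I(W_1;M|W_2)+\sum_iH(Y_i|\bar X_i)-H(\bY|M,W_1,W_2)\notag\\
&\ge\sum_i\E H_{P^{(i)}}(Y|X_2)-\Lambda-H(\bY|M,\bar\bX).\label{eq:adown}
\end{align}

Put $\Delta=\sum_i\E D(P^{(i)}\|P_\lambda)$. This is the divergence of the law of $(\bar\bX,\bY,M)$ from the law obtained with the same RN and i.i.d.\ inputs $P_\lambda$. Under the latter law, $\bar\bX$ given $(\bY,M)$ has law $\prod_ip(\bar x_i|y_i)$. Generate $\bT$ letter by letter from $\bar\bX$, and let $\bV=\bX_2$. In Lemma~\ref{lem:compare}, with the channels $A,B$ induced by $P_\lambda$, data processing gives $E_T,E_V\le\Delta$. We may take $\Gamma=\Lambda$ and $n_0=0$. Therefore
\[
H(\bY|M,\bar\bX)\le H(\bY|M,\bT)\le KL(\Lambda+\Delta)+n|\cY|e^{-L/2}.
\]
Together with \eqref{eq:growth}--\eqref{eq:adown}, this gives
\[
n(\mu_1R_1+\mu_2R_2-\lambda C)\le n\Phi(\lambda)-(c_0-\lambda KL)(\Lambda+\Delta)+n\lambda|\cY|e^{-L/2}+o(n).
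\]
Take $L=c_0/(K\lambda)$ as before.
\end{proof}

\section{Forwarding Strategies at the Relay Node}

\subsection{Hash-and-Forward Relaying}

We recall the CF bound of \cite{schnurr}, in the full-duplex form of \cite[Lemma~2]{oj}. For a product input law and a test channel $p(\hat y|y)$, the pair $(I(X_1;\hat Y|X_2),I(X_2;\hat Y|X_1))$ is in the restricted capacity region if some $p(x_R)$ satisfies
\begin{equation}\label{eq:cf}
I(Y;\hat Y|X_k)<I(X_R;O_k),\qquad k=1,2.
\end{equation}
HF corresponds to $\hat Y=Y$. If both $H(Y|X_k)$ are positive, equality is allowed in this case, since one can erase $Y$ with a probability tending to zero. For a symmetric downlink, the HF region of \cite{yk} is
\[
R_1\le I(X_1;Y|X_2),\qquad R_2\le I(X_2;Y|X_1),\qquad R_1,R_2\le[C-H(Y|\bar X)]^+.
\]
Let $\Jh$ be the maximum of $\mu_1R_1+\mu_2R_2$ over this region and over product inputs.

\begin{theorem}\label{th:critical}
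Let $J$ have a unique maximizer $P^*$, and evaluate all entropies at $P^*$.
\begin{itemize}
\item[(i)] If the uplink is rigid for node 2 at $P^*$ and $H(Y|X_2)\ge H(Y|X_1)$, then $C^*=H(Y|X_2)$ for restricted encoders.
\item[(ii)] If it is rigid for both nodes at $P^*$, then an arbitrary downlink gives $\Jc=J^*$ with restricted encoders if and only if some $p(x_R)$ satisfies $I(X_R;O_k)\ge H(Y|X_k)$ for $k=1,2$.
\item[(iii)] For a permutation uplink with $O_1=O_2$, the pair $(\log q,\log q)$ is achievable if and only if $C\ge\log q+H(Y|\bar X)$, whether the encoders are restricted or adaptive.
\end{itemize}
\end{theorem}

\begin{proof}
HF gives sufficiency. For necessity, let $P_\lambda$ attain $\Phi(\lambda)$. By uniqueness, $P_\lambda\to P^*$ as $\lambda\to0$. If $\mu_1R_1+\mu_2R_2=J^*$, then \eqref{eq:outer} and $J(P_\lambda)\le J^*$ give
\[
I(X_R;O_2)\ge H_{P_\lambda}(Y|X_2)-\lambda^{-1}e^{-c/\lambda}.
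\]
Letting $\lambda\to0$ proves (i). For (ii), apply this to both nodes with the common $p(x_R)$. For (iii), use Theorem~\ref{th:adaptive}. There $P^*$ is uniform and $H(Y|X_k)=\log q+H(Y|\bar X)$.
\end{proof}

Below the threshold, HF can change the input law to lower the entropy that must be forwarded. No other scheme does appreciably better.

\begin{theorem}\label{th:below}
In Theorem~\ref{th:critical}(i), assume also that $Q$ is positive and that, at $P^*$, we have $H(Y|X_2)>H(Y|X_1)$, the Hessian of $J$ is negative definite, and the gradient of $H_P(Y|X_2)$ is nonzero. There are $c_1,c_2>0$ such that, for small $\delta>0$ and any symmetric downlink of capacity $C^*-\delta$,
\[
e^{-c_1/\delta}\le\Jc-\Jh\le e^{-c_2/\delta},\qquad J^*-\Jc=\Theta(\delta^2).
\]
\end{theorem}

\begin{proof}
By the implicit function theorem, $P_\lambda$ is unique and smooth for small $\lambda$. Put $C_\lambda=H_{P_\lambda}(Y|X_2)$. If $u$ is the gradient in the statement, the derivative of $C_\lambda$ at $\lambda=0$ is $u^{\mathsf T}(\nabla^2J)^{-1}u<0$. Thus $C^*-\delta=C_\lambda$ for some $\lambda=\Theta(\delta)$. Stationarity gives
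\begin{equation}\label{eq:slope}
\frac{d}{d\lambda}J(P_\lambda)=\lambda\frac{d}{d\lambda}C_\lambda,
\end{equation}
so $J^*-J(P_\lambda)=\Theta(\delta^2)$.

The constraint for node 1 is slack, so HF with input $P_\lambda$ achieves $J(P_\lambda)=\lambda C_\lambda+\Phi(\lambda)$. Conversely, a nonzero HF pair with input $P$ satisfies
\[
\mu_1R_1\le(\mu_1-\lambda)I(X_1;Y|X_2)+\lambda\big(C_\lambda-H(Y|\bar X)\big),
\]
so its weighted sum is at most $\lambda C_\lambda+\Phi(\lambda)$. Hence $\Jh=J(P_\lambda)$, and Theorem~\ref{th:outer} gives $\Jc-\Jh\le e^{-c/\lambda}$.

For the lower bound, put $\epsilon=e^{-\alpha/\lambda}$ with $\alpha$ a large constant. Let $\hat Y$ equal $Y$ with probability $1-\epsilon$, and be uniform otherwise. Since $Q$ is positive, this changes $J$ and $H(Y|X_2)$ by at most $K\epsilon$. Also $H(\hat Y|Y)\ge\frac\epsilon2\log\frac1\epsilon$. Thus, for small $\lambda$,
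\[
I(Y;\hat Y|X_2)<H(Y|X_2)-\tfrac\epsilon4\log\tfrac1\epsilon.
\]
Use the input $P_{\lambda'}$, where $C_{\lambda'}=C_\lambda+\frac\epsilon4\log\frac1\epsilon$. Then $\lambda/2\le\lambda'<\lambda$, and \eqref{eq:cf} holds. By \eqref{eq:slope}, $J(P_{\lambda'})-J(P_\lambda)\ge\alpha\epsilon/8$. So $\Jc-\Jh\ge(\alpha/8-K)\epsilon\ge\epsilon$ when $\alpha$ is large.
\end{proof}

\subsection{The Critical Downlink Capacity of Binary Adder Channels}

Suppose that a binary uplink depends only on $X_1\oplus X_2$ and that uniform inputs maximize $J$. Then $C^*=I(X_1\oplus X_2;Y)$. Indeed, the nodes can use cosets of one linear code while the RN decodes and broadcasts the sum of the messages, as in \cite{nam,yk}. The cut-set bound is the converse. We now show how this saving disappears under perturbation.

In the calculations we write bits as signs $\pm1$, put $m_k=\E X_k$, and use the even function
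\[
\varphi(s)=\log2-h\Big(\frac{1+s}2\Big)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.
\]
The first result covers a whole family, including members for which condition (a) fails. It is proved directly from Lemma~\ref{lem:transfer}.

\begin{theorem}\label{th:binary}
Let $Y=X_1\oplus X_2\oplus N$, where $\Pr(N=1|X_1,X_2)=\epsilon_{X_2}$ and $\epsilon_0,\epsilon_1\in(0,1/2)$. For the sum rate with restricted encoders,
\[
C^*=\begin{cases}\log2-h(\epsilon_0),&\epsilon_0=\epsilon_1,\\ \log2,&\epsilon_0\ne\epsilon_1.\end{cases}
\]
\end{theorem}

\begin{proof}
The first case was just recalled, and HF shows that $C=\log2$ always suffices. By relabeling, assume $\epsilon_0<\epsilon_1$. Then $Q(y|\bar x)=(1+yx_1\beta_{x_2})/2$, where $\beta_+=1-2\epsilon_0$ and $\beta_-=-(1-2\epsilon_1)$. With unit weights,
\[
J=2\E\varphi(\beta_{X_2})-\E\varphi(m_1\beta_{X_2})-\varphi(\E\beta_{X_2}).
\]
The maximum requires $m_1=0$. Then $J$ is strictly concave in $s=\E\beta_{X_2}$, with derivative
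\[
2\,\frac{\varphi(\beta_+)-\varphi(\beta_-)}{\beta_+-\beta_-}-\varphi'(s).
\]
This is positive at $s=\beta_-$. It is negative at $s=\beta_+$, because $2\varphi(s)\le s\varphi'(s)$. So the maximizer $P^*$ is unique and positive, and $H(Y|X_2)=\log2$ there.

Take codes whose sum rate tends to $J^*$, and use the notation of Step 1 of Theorem~\ref{th:outer}; that step does not use rigidity. Let $\iota$ be an independent uniform time index. By \eqref{eq:rate}, $\Delta_1,\Delta_2,\Lambda=o(n)$ and $P^{(\iota)}\to P^*$ in probability. Hence
\[
H(\bY|\bX_2)=n\log2-o(n),\qquad I(\bX_2;\bY)=o(n),\qquad I(\bar\bX;\bY|M)\le I(\bX_2;\bY)+\Lambda\le n\tau^2
\]
for some positive $\tau=\tau_n\to0$.

We next reveal a few inputs, a device known as pinning \cite{montanari,rt}. Start with $\mathcal I=\emptyset$, and add an index $i$ whenever $I(\bar X_i;\bY|M,\bar X_{\mathcal I})>\tau$. By the chain rule, this stops with $|\mathcal I|\le n\tau$. Put $U=\bar X_{\mathcal I}$, so that $H(U)=o(n)$. Let $\nu_i$ be the conditional law of $\bar X_i$ given $(\bY,U)$, which is also its law given $(\bY,M,U)$. Let $\nu_i'$ be its conditional law given $(M,U)$. Pinsker's inequality gives $\E\|\nu_i-\nu'_i\|_1^2\le2\tau$ for all $i$.

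Pass $\bX_2$ through a binary symmetric channel with small correlation $\rho>0$ to obtain $\bV$. By Lemma~\ref{lem:open}, condition (b) holds near $P^*$. Lemma~\ref{lem:transfer} then gives $\TC(\bV)\le\Delta_2+o(n)=o(n)$. Therefore
\[
\sum_iI(V_i;\bY,U)\le\TC(\bV)+I(\bX_2;\bY)+H(U)=o(n).
\]
Since $\rho>0$ and $V_i-X_{2,i}-(\bY,U)$, the $X_2$-marginal of $\nu_\iota$ tends to $P_2^*$ in probability.

Flipping $Y_i$ changes the probability of $(\bY,U)$ by a bounded factor. So the same convergence holds for the posterior evaluated at the sequence with $Y_\iota$ flipped. By Bayes' rule, flipping $Y_i$ multiplies $\nu_i(\bar x)$, up to normalization, by
\[
\frac{Q(-Y_i|\bar x)}{Q(Y_i|\bar x)}=\frac{1+\beta_{x_2}^2-2Y_i\beta_{x_2}x_1}{1-\beta_{x_2}^2}.
\]
Both $X_2$-marginals tend to the positive law $P_2^*$. Hence the conditional means of this factor under $\nu_\iota$, given $x_2=+$ and given $x_2=-$, have a difference that tends to zero. In other words, $Y_\iota\,\ell(\nu_\iota)\to d$ in probability, where
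\[
\ell(\nu)=\sum_{x=\pm1}\frac{2x\beta_x\,\E_\nu[X_1|X_2=x]}{1-\beta_x^2},\qquad
d=\frac{1+\beta_+^2}{1-\beta_+^2}-\frac{1+\beta_-^2}{1-\beta_-^2}>0.
\]
The function $\ell$ is uniformly continuous where the $X_2$-marginal is near $P_2^*$. So the sign of $\ell(\nu'_\iota)$, a function of $(M,U,\iota)$, equals $Y_\iota$ with probability tending to one. Fano's inequality gives
\[
H(\bY|M)\le H(U)+\sum_iH(Y_i|M,U)=o(n).
\]
Thus $nC\ge I(\bY;M)=n\log2-o(n)$.
\end{proof}

Every uplink with binary inputs and output can be written as
\[
\E[Y|x_1,x_2]=\beta x_1x_2+\theta_1x_1+\theta_2x_2+\theta_0.
\]
The adder with crossover probability $\epsilon$ has $\beta=\beta_0:=1-2\epsilon$ and $\theta=(\theta_0,\theta_1,\theta_2)=0$.

\begin{theorem}\label{th:cone}
Fix $\epsilon\in(0,1/2)$, the weights, and $0<\kappa<\beta_0^2$. In some neighborhood of the adder, $J$ has a unique maximizer with negative definite Hessian, and the following hold for restricted encoders.
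\begin{itemize}
\item[(i)] If $\theta_1\ne0$ and $\mu_2|\theta_2|\le\kappa\mu_1|\theta_1|$, the uplink is rigid for node 2 at the maximizer, and $C^*=H(Y|X_2)=\log2-o(1)$. The same holds with the nodes exchanged.
\item[(ii)] If $\theta_1=\theta_2=0$, then $C^*=\log2-h(\epsilon)+o(1)$.
\end{itemize}
Here $o(1)$ tends to zero as the uplink approaches the adder.
\end{theorem}

\begin{proof}
Let $a=\theta_1+\beta m_2$ and $b=\theta_2+\beta m_1$ be the slopes of $\E[Y|X_1]$ and $\E[Y|X_2]$. Then
\begin{align*}
J={}&(\mu_1+\mu_2)\,\E\varphi(\beta+\theta_1X_2+\theta_2X_1+\theta_0X_1X_2)\\
&-\mu_1\E\varphi(\theta_0+\theta_1m_1+bX_2)-\mu_2\E\varphi(\theta_0+\theta_2m_2+aX_1).
\end{align*}
At $\theta=0$ the unique maximizer is $m=(m_1,m_2)=0$, with negative definite Hessian. So the maximizer is unique, nondegenerate and smooth nearby. If $\theta_1=\theta_2=0$, then $J$ is invariant under $m\mapsto-m$, so the maximizer is $m=0$. This proves (ii).

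To second order in $(\theta,m)$, the terms of $J$ that involve $m$ are
\[
(\mu_1+\mu_2)\varphi'(\beta)(\theta_1m_2+\theta_2m_1)-\tfrac12\mu_1b^2-\tfrac12\mu_2a^2.
\]
Put $\sigma=(\mu_1+\mu_2)\varphi'(\beta)/\beta$. At the maximizer, $a=\sigma\theta_1/\mu_2$ and $b=\sigma\theta_2/\mu_1$, up to smooth remainders of second order in $\theta$. These remainders vanish when $\theta_1=\theta_2=0$, so they are $O(\|\theta\|(|\theta_1|+|\theta_2|))$. In case (i) we conclude that $a\ne0$ and $|b|\le(\kappa+o(1))|a|$.

Choose $\rho>0$ with $\kappa<\rho^2<\beta_0^2$. Let $p(z|x_1)$ and $p(v|x_2)$ be binary symmetric channels with correlation $\rho$, and let $T=Z$. At the adder with uniform inputs, $Y$ is independent of each input, and $p(y|v)=1/2$. For an input law of mean $s$, the left side of \eqref{eq:ln} in both (a) and (b) is
\[
\varphi(\beta_0s)-\varphi(\rho s)\ge\tfrac12(\beta_0^2-\rho^2)s^2\ge\tfrac12(\beta_0^2-\rho^2)\varphi(s).
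\]
By Lemma~\ref{lem:open}, positivity, (a) and (b) hold throughout a neighborhood.

It remains to check (d). The slope of $\E[Y|V]$ is $b/\rho$, and all means are $o(1)$. So $\E[T|Y]$ and $\E[V|Y]$ have intercepts $o(1)$ and slopes $(1+o(1))\rho a$ and $(1+o(1))b/\rho$. For a binary channel with output mean $u+sy$, Taylor's formula gives
\[
I(\pi,\cdot)=\E\varphi(u+sY)-\varphi(u+s\E Y)=(1+o(1))\,s^2g(\pi)
\]
uniformly in $\pi$ as $u,s\to0$. Since $\kappa<\rho^2$, (d) follows. Finally, $I(X_1;Y)\ge I(T;Y)>I(V;Y)\ge I(X_2;Y)$. Hence $H(Y|X_2)>H(Y|X_1)$, and Theorem~\ref{th:critical}(i) applies.
\end{proof}

\begin{discussion}
Apply Theorem~\ref{th:cone} with weights $(1,\kappa)$ when $|\theta_1|\ge|\theta_2|$, and with $(\kappa,1)$ otherwise. Then \emph{every} binary uplink near the adder that is not a function of $X_1\oplus X_2$ alone has a point of Shannon's inner bound that requires exactly the HF downlink, which is nearly one bit. The cut-set bound asks for about $1-h(\epsilon)$ bits, and the ratio of the two is unbounded as $\epsilon\to1/2$. Linear codes still come close to Shannon's rates on such channels. It is exact attainment that forces the RN to forward all the noise.

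The hypotheses of Theorem~\ref{th:below} are open conditions on the uplink, and they can be met. Take $\theta_0=0$ and $\mu_2\theta_2=\kappa\mu_1\theta_1/2$ small and nonzero. Then $\partial H(Y|X_2)/\partial m_1=-\beta b+O(\|\theta\|^2)\ne0$.
\end{discussion}

\subsection{Finite-Field Adder Channels with Fading}

\begin{theorem}\label{th:fading}
Let $Y=(\Theta,X_1+\Theta X_2+N)$ over $\mathbb F_q$, where $\Theta$, $N$ and $\bar X$ are independent. Assume that $\Theta$ is nonzero and not constant, and that $N$ has a positive law whose Fourier transform has no zero. This uplink, and every sufficiently close uplink on the same alphabets, satisfies the hypotheses of Theorem~\ref{th:critical}(ii). In particular, restricted encoders achieve $R_1=R_2=\log q-H(N)$ on the fading channel if and only if some $p(x_R)$ satisfies
\[
I(X_R;O_k)\ge\log q+H(\Theta),\qquad k=1,2.
\]
\end{theorem}

\begin{proof}
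Convolution with the law of $N$ is injective. So each channel $Q(\cdot|\cdot,x_2)$ and $Q(\cdot|x_1,\cdot)$ has linearly independent rows. The difference $(\mu_1+\mu_2)(\log q-H(N))-J(P)$ is a positive combination of divergences of their outputs from the outputs under uniform inputs. Hence the uniform law $P^*$ is the unique maximizer and has negative definite Hessian. Uniqueness persists under perturbation, as does rigidity. It is therefore enough to check rigidity for the fading channel at $P^*$.

There $Y$ is independent of each input. Obtain $Z$ from $X_1$, and $V$ from $X_2$, by keeping the input with small probability $\rho>0$ and otherwise drawing a uniform symbol. Then $p(y|v)=p(y)$, and Lemma~\ref{lem:open} gives (a) and (b).

For (c), take any input law $\pi$ on $\mathbb F_q^2$. With $A=p(y,z|\bar x)$ and $B=Q$, the left side of \eqref{eq:ln} is $D(p_{YZ}\|p_Y\times\mathrm{unif})$. Given $\Theta=\vartheta$, the Fourier coefficient of $(X_1+\vartheta X_2+N,Z)$ at $(s,r)$ with $r\ne0$ is
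\[
\rho\,\hat p_N(s)\,\hat\pi(s+r,\vartheta s).
\]
If $p_{YZ}=p_Y\times\mathrm{unif}$, then $\hat\pi$ must vanish off the line $\{(s,\vartheta s)\}$. Two values of $\vartheta$ leave only the origin. So the kernel of the linear map $\pi\mapsto p_{YZ}-p_Y\times\mathrm{unif}$ is spanned by $P^*$, and Pinsker's inequality gives $A\succ_{P^*}Q$. Let $T$ equal $\bar X$ with small positive probability, and be uniform otherwise. Lemma~\ref{lem:open}(i) gives (c).

The posterior of $\bar X$ given $Y=(\vartheta,y')$ is proportional to $p_N(y'-x_1-\vartheta x_2)$. The support of its Fourier transform determines $\vartheta$, and the transform then determines $y'$. So the rows of $p(t|y)$ are distinct. Since $p(v|y)$ is useless, (d) follows. For node 1, the coefficient becomes $\rho\,\hat p_N(s)\hat\pi(s,\vartheta s+r)$, and the argument is the same.
\end{proof}

\begin{discussion}
With constant $\Theta$, a symmetric downlink of capacity $\log q-H(N)$ suffices. Any randomness in $\Theta$, however rare, raises the threshold above $\log q$. With $N=0$ and a common downlink output, Theorem~\ref{th:critical}(iii) gives the threshold $\log q+H(\Theta)$ even for adaptive encoders, whereas the cut-set bound asks only for $\log q$.
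\end{discussion}

\section{Conclusions}

For restricted encoders and an open class of discrete uplinks, we showed that HF reaches Shannon's weighted sum rate with the least possible symmetric downlink. Under nondegeneracy conditions, it stays exponentially close to capacity just below that threshold. The class comes arbitrarily close to the binary adder, where linear codes need a much weaker downlink.

Rigidity is a sufficient condition, and we have not classified all uplinks. In particular, the sum-rate threshold near the binary adder remains open when $\theta_1$ and $\theta_2$ are nonzero and nearly equal in magnitude. For adaptive encoders, our converse covers only permutation uplinks with a common downlink output.

\end{document}
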